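\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\cvec}{\mathbf{c}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\bone}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}

\title{How much Katz communicability can $k$ edges carry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the largest fraction of total Katz communicability that a connected simple graph on $n$ nodes can lose when $k$ edges are removed. The damping parameter is $\alpha=\theta/\rho(A)$, with $\theta\in(0,1)$ fixed, and is not changed after the removal. For every integer $j\ge3$, the worst-case loss converges to an explicit constant $\lambda_j(\theta)$ throughout the range $n^{2/j}\ll k\ll n^{2/(j-1)}$. As a function of $\ln k/\ln n$ it therefore tends to a staircase with jumps at $2/3,2/4,2/5,\dots$. For planar graphs, every second jump disappears. The worst-case loss due to one edge is asymptotic to $C\exp(-2\sqrt{\eta\ln n})$, where $\cosh\eta=1/\theta$ and $C=C(\theta)$ is explicit. We also determine the worst case for all $n$ and $k$ up to factors depending only on $\theta$.
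\end{abstract}

\section{Motivation}
Katz centrality~\cite{Katz} scores each node of a network by a damped count of the walks that leave it. The mean score is the total network communicability~\cite{BK}, a common objective when networks are pruned or tested for robustness~\cite{AB}. Arrigo, Bertaccini and Filippo~\cite{ABF} expressed the effect of removing nodes or edges through the walks that are lost, and obtained from this both updating algorithms and bounds on the loss of communicability. In their experiments the damping parameter is $0.85$ times the inverse of the spectral radius, and the updates take fewer iterations as the networks grow. They suggest that a removed element carries a shrinking share of the walks, apart from special graphs such as stars.

In this paper we ask how large that share can be. \emph{What fraction of its total communicability can a network on $n$ nodes lose when $k$ edges are removed?} A star shows that a single node can carry a constant fraction. For edges there is a trade-off. If the spectral radius is large, then every step is heavily damped. If it is small, then few nodes lie near the removed edges. We resolve this trade-off, and find that the worst case grows in jumps as the exponent $\ln k/\ln n$ increases.

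Earlier results bound the effect of a removal in terms of the given graph. The closest is \cite[Theorem~5.2]{ABF}, which bounds the loss due to one edge by a function of the Katz scores of its endpoints. An exact formula for one node is in~\cite{BCZ}. Pozza and Tudisco~\cite{PT} and Schweitzer~\cite{Sch} showed that the effect on individual entries of a matrix function decays with the distance from the modified edges. We are not aware of previous work on the worst case as a function of $n$ and $k$.

Several of our tools are classical. Walk counts are moments of a spectral measure, a fact that underlies quadrature bounds for matrix functions~\cite{GM,BB} and bounds on the spectral radius~\cite{BHHP}. We compare such measures with the Schur algorithm~\cite{Schur,Simon}. The use of polynomial approximation to prove decay of an inverse goes back to~\cite{DMS}. What we add is a count of the lost walks whose threshold does not involve the spectral radius, a sign change that gives an extra constraint on walks of odd length, and graphs that attain the resulting bounds asymptotically.

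\subsection{Background and notation}
We mostly use the notation of~\cite{ABF}. Let $G=(V,E)$ be a connected simple graph on $n\ge2$ nodes, with adjacency matrix $A$ and spectral radius $\rho\ge1$. We write $\bone$ for the vector of ones, $\evec_v$ for a coordinate vector, $\|\cdot\|$ for the $2$-norm, and $T_r$ for the Chebyshev polynomial with $T_r(\cos\phi)=\cos r\phi$. Inequalities between vectors or matrices are entrywise.

A number $\theta\in(0,1)$ is fixed throughout, and
\[
\alpha=\frac{\theta}{\rho},\qquad R=(I-\alpha A)^{-1},\qquad \xvec=R\bone,\qquad TC=\frac{\bone^T\xvec}{n}.
\]
Thus $\xvec$ is the vector of \emph{Katz centralities} and $TC$ is the \emph{total communicability}. For a nonempty set $\cE\subseteq E$, let $A_\cE$ be the adjacency matrix after the removal of $\cE$, and let $D=A-A_\cE$. We define $\xvec^\cE$ and $TC^\cE$ from $A_\cE$, \emph{with the same $\alpha$}. The removal may disconnect the graph. We have $\bone\le\xvec^\cE\le\xvec$, and
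\begin{equation}\label{eq:basic}
1\le TC^\cE\le TC\le\frac1{1-\theta},\qquad \|D\|\le\min\{\rho,\sqrt{2|\cE|}\}.
\end{equation}
The resolvent identity gives (cf.\ \cite[Corollary~4.1]{ABF})
\begin{equation}\label{eq:update}
\xvec-\xvec^\cE=\alpha(I-\alpha A_\cE)^{-1}D\xvec,\qquad n(TC-TC^\cE)=\alpha\,\xvec^TD\xvec^\cE .
\end{equation}

We will use the constants
\[
\tau=\sqrt{1-\theta^2},\qquad \xi=\frac{1-\tau}{\theta},\qquad \eta=\ln\frac1\xi,\qquad \sigma=\frac{1-\sqrt{1-\theta}}{1+\sqrt{1-\theta}},
\]
which satisfy
\[
\theta=\frac{2\xi}{1+\xi^2}=\frac1{\cosh\eta},\qquad \tau=\frac{1-\xi^2}{1+\xi^2},\qquad \theta\xi=1-\tau,\qquad \frac\theta\xi=1+\tau .
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $\theta$, and $f\ll g$ means $f=o(g)$ as $n\to\infty$.

\subsection{Problem setting and outline}
\begin{definition}
The \emph{relative loss} caused by $\cE$ is $\Delta(G,\cE)=(TC-TC^\cE)/TC$. We denote by $\Lambda(n,k)$ its maximum over all connected simple graphs $G$ on $n$ nodes and all sets $\cE$ of at most $k$ edges.
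\end{definition}

By \eqref{eq:basic}, $\Lambda(n,k)\le\theta$. Equality holds for $k\ge n\ge3$, by removing all the edges of a cycle. To describe smaller $k$, define for $j\ge3$
\begin{equation}\label{eq:lambda}
\lambda_j=1-\left(\frac{1-s_j}{1+s_j}\right)^2,\qquad
s_j=\begin{cases}\xi^j&\text{if $j$ is even,}\\ \sigma\xi^{j-1}&\text{if $j$ is odd.}\end{cases}
\end{equation}
Since $(1-\xi)/(1+\xi)=\sqrt{(1-\theta)/(1+\theta)}<\sqrt{1-\theta}<\tau$, we have $\xi^2<\sigma<\xi$. Hence $\theta>\lambda_3>\lambda_4>\cdots$, and $\lambda_j\to0$. Our two main results, Theorems~\ref{thm:stairs} and~\ref{thm:one}, are that
\begin{gather*}
\Lambda(n,k)\to\lambda_j\quad\text{if }\ n^{2/j}\ll k\ll n^{2/(j-1)}\ \text{ with $j\ge3$ fixed},\\
\Lambda(n,1)=\left(\frac{2\theta}{(1-\xi^2)^2}+o(1)\right)e^{-2\sqrt{\eta\ln n}} .
\end{gather*}
Table~\ref{tab:steps} lists the first limits for the value of $\theta$ used in~\cite{ABF}. Theorem~\ref{thm:all} connects the two results by giving the order of $\Lambda(n,k)$ for every $k$.

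\begin{table}[t]
\centering
\caption{The limit of $\Lambda(n,\lfloor n^\beta\rfloor)$ for $\theta=0.85$, evaluated from \eqref{eq:lambda}.}
\label{tab:steps}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$j$&3&4&5&6&7&8\\ \hline
$\beta$&$(\frac23,1)$&$(\frac12,\frac23)$&$(\frac25,\frac12)$&$(\frac13,\frac25)$&$(\frac27,\frac13)$&$(\frac14,\frac27)$\\ \hline
$\lambda_j$&0.424&0.320&0.156&0.112&0.051&0.036\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:count} bounds the number of walks of each length that $k$ edges can carry. Section~\ref{sec:moments} turns these counts into bounds on communicability, and Section~\ref{sec:layered} introduces the extremal graphs. The staircase is established in Section~\ref{sec:stairs}. Arbitrary $k$ and a single edge are treated in Section~\ref{sec:few}, and Section~\ref{sec:concl} concludes.

\section{Counting walks through $k$ edges}\label{sec:count}
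Let $\cvec_r^\cE=(A^r-A_\cE^r)\bone$. Its entries count the walks of length $r$ that start at a given node and visit an edge of $\cE$.

\begin{lemma}\label{lem:count}
If $|\cE|\le k$ and $r\ge1$, then
\begin{equation}\label{eq:count}
\frac{\bone^T\cvec_r^\cE}{n\rho^r}\le r\min\left\{\frac{2k\rho^{r-2}}{n},\ \frac{\sqrt{2k}}{\rho}\right\}.
\end{equation}
The right-hand side is at most $2k/n$ if $r=1$, and at most $r\big((2k)^{r/2}/n\big)^{1/(r-1)}$ if $r\ge2$.
\end{lemma}
\textit{Proof.}
Splitting a walk at its first visit to $\cE$, as in \cite[Section~2]{ABF}, gives
\[
\bone^T\cvec_r^\cE=\sum_{i=0}^{r-1}(A_\cE^i\bone)^TD\,(A^{r-1-i}\bone).
\]
By \eqref{eq:basic}, each term is at most $\sqrt{2k}\,\rho^{r-1}n$. The entries of $A^i$ are nonnegative integers, so
\begin{equation}\label{eq:integer}
(A^i\bone)_v=\|A^i\evec_v\|_1\le\|A^i\evec_v\|^2\le\rho^{2i}.
\end{equation}
As $D$ has at most $2k$ nonzero entries, each term is also at most $2k\rho^{2(r-1)}$. This proves \eqref{eq:count}. For $r=1$ use $\rho\ge1$. For $r\ge2$ bound the minimum by the geometric mean with weights $1/(r-1)$ and $(r-2)/(r-1)$, in which $\rho$ cancels.
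\qed

\medskip
Thus walks of length $r\ge2$ are affected on the scale $n\rho^r$ only when $k$ reaches the order $n^{2/r}$. At the first affected length there is a further constraint if that length is odd. To see it, we give the edges of $\cE$ weight $-1$. The matrix $A_\cE-D$ has entrywise absolute value $A$, so its norm is at most $\rho$. Put
\[
m_r=\frac{\bone^TA^r\bone}{n\rho^r},\qquad m_r'=\frac{\bone^TA_\cE^r\bone}{n\rho^r},\qquad m_r''=\frac{\bone^T(A_\cE-D)^r\bone}{n\rho^r}.
\]

\begin{proposition}\label{prop:match}
Fix $j\ge3$, and consider a sequence of pairs $(G,\cE)$ with $n\to\infty$ and $|\cE|\ll n^{2/(j-1)}$. Then $m_r-m_r'\to0$ and $m_r''-m_r'\to0$ for all $r<j$. If $j$ is odd, then also $m_j+m_j''-2m_j'\to0$.
\end{proposition}
\textit{Proof.}
Expanding $(A_\cE\pm D)^r$ into products of nonnegative matrices shows that
\begin{equation}\label{eq:signs}
\big|(A_\cE-D)^r\bone-A_\cE^r\bone\big|\le\cvec_r^\cE .
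\end{equation}
Hence $|m_r''-m_r'|\le m_r-m_r'$, which tends to zero for $r<j$ by Lemma~\ref{lem:count}.

Let $j=2h+1$, and set $\yvec=A_\cE^h\bone/(\sqrt n\rho^h)$ and $\yvec_\pm=(A_\cE\pm D)^h\bone/(\sqrt n\rho^h)$. These vectors have norm at most one. By \eqref{eq:signs} and $0\le\yvec\le\yvec_+$,
\[
\|\yvec_--\yvec\|^2\le\|\yvec_+-\yvec\|^2\le\|\yvec_+\|^2-\|\yvec\|^2=m_{2h}-m_{2h}'\to0 .
\]
The numbers $m_j$ and $m_j''$ are $\yvec_\pm^T(A_\cE\pm D)\yvec_\pm/\rho$. They therefore equal
\[
\yvec^T(A_\cE\pm D)\yvec/\rho+o(1)=m_j'\pm\yvec^TD\yvec/\rho+o(1),
\]
and adding them gives the claim.
\qed

\medskip
In a planar graph the lost walks of any fixed odd length are negligible as soon as $|\cE|\ll n$.

\begin{lemma}\label{lem:planar}
Fix an odd $r\ge3$. For a sequence of planar graphs with $|\cE|\ll n$, it holds that $m_r-m_r'\to0$.
\end{lemma}
\textit{Proof.}
By repeatedly deleting a node of degree at most five, we can orient $G$ so that all out-degrees are at most five. Classify walks by which of their $r$ steps follow the orientation. After reversing a class if necessary, at most $(r-1)/2$ steps go against it, and by \eqref{eq:integer} each such step has at most $\rho^2$ choices. Thus $\bone^TA^r\bone\le10^rn\rho^{r-1}$. Together with \eqref{eq:count}, this gives
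\[
m_r-m_r'\le\min\{2r|\cE|\rho^{r-2}/n,\ 10^r/\rho\}.
\]
The same geometric mean as before is $O\big((|\cE|/n)^{1/(r-1)}\big)$.
\qed

\section{From walk counts to communicability}\label{sec:moments}
The numbers $m_r$, $m_r'$, $m_r''$ are the moments of three probability measures $\mu,\mu',\mu''$ on $[-1,1]$, namely the spectral measures of $A/\rho$, $A_\cE/\rho$ and $(A_\cE-D)/\rho$ with respect to $\bone/\sqrt n$. Writing
\[
S(\mu)=\int\frac{d\mu(y)}{1-\theta y},
\]
we have $TC=S(\mu)$ and $TC^\cE=S(\mu')$. We now solve the moment problem suggested by Proposition~\ref{prop:match}. The even case is a form of the classical Schwarz--Pick estimate. The odd case is where the third measure is needed.

\begin{proposition}\label{prop:moment}
Let $j\ge3$, and let $\mu,\mu'$ be any probability measures on $[-1,1]$ with the same moments of order less than $j$. If $j$ is odd, assume that a third probability measure $\mu''$ on $[-1,1]$ also has these moments, and that the $j$th moments satisfy $m_j+m_j''=2m_j'$. Then $S(\mu')\ge(1-\lambda_j)S(\mu)$.
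\end{proposition}
\textit{Proof.}
We first set up the Schur algorithm. For $|z|<1$ let
\[
F(z)=\int\frac{1-z^2}{1-2yz+z^2}\,d\mu(y)=1+2\sum_{r\ge1}z^r\int T_r\,d\mu ,
\]
so that $F(\xi)=\tau S(\mu)$. At $y=\cos\phi$ the integrand is the mean of the two functions $(1+ze^{\pm\mathrm i\phi})/(1-ze^{\pm\mathrm i\phi})$, and hence $\operatorname{Re}F>0$. Therefore $g_1=(F-1)/(F+1)$ is an analytic map of the open unit disc into itself, which vanishes at zero and is real on the real axis.

Given such a map $g_r$, let $f_r(z)=g_r(z)/z$ and $\gamma_r=f_r(0)$. By the Schwarz lemma, $|f_r|\le1$. If $|\gamma_r|=1$, then $f_r$ is constant and we stop. Otherwise $g_{r+1}=(f_r-\gamma_r)/(1-\gamma_rf_r)$ is a map of the same kind, and
\begin{equation}\label{eq:schur}
g_r(z)=z\,\frac{\gamma_r+g_{r+1}(z)}{1+\gamma_rg_{r+1}(z)} .
\end{equation}
By \eqref{eq:schur} and induction, the coefficient of $z^r$ in $g_1$ is $\gamma_r\prod_{i<r}(1-\gamma_i^2)$ plus a polynomial in $\gamma_1,\dots,\gamma_{r-1}$. It is also $2^{r-1}m_r$ plus a polynomial in the lower moments.

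We use primes for the objects attached to $\mu'$ and $\mu''$. By the last observation, the measures share the parameters $\gamma_r$ with $r<j$. If the algorithm stops at such an $r$, then $F=F'$ and we are done. Otherwise $\gamma_j$ is the same affine function of the $j$th moment for all the measures. In particular,
\begin{equation}\label{eq:gamma}
2\gamma_j'=\gamma_j+\gamma_j''\ge\gamma_j-1\qquad\text{if $j$ is odd.}
\end{equation}

For $r\le j$ put $\delta_r=\artanh g_r(\xi)-\artanh g_r'(\xi)$, so that $S(\mu)/S(\mu')=e^{2\delta_1}$. By \eqref{eq:schur} all the $\delta_r$ have the same sign, and we may assume that they are positive. By \eqref{eq:lambda}, it remains to prove that $\tanh(\delta_1/2)\le s_j$.

Let $r<j$ and $u=\delta_{r+1}/2$. By \eqref{eq:schur} and the addition formula for $\tanh$, there is a real $a$ with $g_r(\xi)=\xi\tanh(a+u)$ and $g_r'(\xi)=\xi\tanh(a-u)$. Then
\[
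\coth\delta_r=\frac{1-g_r(\xi)g_r'(\xi)}{g_r(\xi)-g_r'(\xi)}
=\frac{(1+\xi^2)\cosh2u+(1-\xi^2)\cosh2a}{2\xi\sinh2u}.
\]
This is smallest at $a=0$, where $\delta_r=2\artanh(\xi\tanh u)$. Hence $\tanh(\delta_r/2)\le\xi\tanh(\delta_{r+1}/2)$, and so
\[
\tanh(\delta_1/2)\le\xi^{j-1}\tanh(\delta_j/2).
\]
Since $g_j(\xi)$ and $g_j'(\xi)$ lie in $[-\xi,\xi]$, we have $\tanh(\delta_j/2)\le\xi$. This settles the even case.

Let $j$ be odd. From \eqref{eq:schur} and $|g_{j+1}(\xi)|\le\xi$ we get
\[
\frac{\gamma_j-\xi}{1-\gamma_j\xi}\le f_j(\xi)\le\frac{\gamma_j+\xi}{1+\gamma_j\xi},
\]
which also holds when $|\gamma_j|=1$. Equivalently,
\[
\frac{\tau}{1-\theta\gamma_j}\le\frac{1+g_j(\xi)}{1-g_j(\xi)}\le\frac{1+\theta\gamma_j}{\tau}.
\]
Apply the upper bound to $\mu$ and the lower bound to $\mu'$. With $w=\theta(1-\gamma_j)\ge0$, inequality \eqref{eq:gamma} yields
\[
e^{2\delta_j}\le\frac{(1+\theta\gamma_j)(1-\theta\gamma_j')}{1-\theta^2}
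\le\frac{(1+\theta-w)(1+w/2)}{1-\theta^2}\le\frac{1+\theta}{1-\theta^2}=\frac1{1-\theta}.
\]
This says that $\tanh(\delta_j/2)\le\sigma$, as required.
\qed

\section{Counting walks in layered graphs}\label{sec:layered}
All our lower bounds come from one family of graphs.

\begin{definition}
Let $q\ge1$ and $d_1,\dots,d_h\ge2$ be integers. Take $q$ copies of the rooted tree whose root is at level $h$, and in which each node at level $i\ge1$ has $d_i$ children at level $i-1$. Join the roots to form a clique, and call the result the \emph{core}. If the core has at most $n$ nodes, the \emph{layered graph} on $n$ nodes is obtained by attaching a path with the missing number of nodes to one leaf.
\end{definition}

Level $0$ has $N_0=qd_1\cdots d_h$ nodes. On the span of the normalized indicator vectors of the levels, the adjacency matrix of the core acts as the symmetric tridiagonal matrix $Q$, indexed by $0,\dots,h$, with $Q_{i-1,i}=\sqrt{d_i}$, $Q_{hh}=q-1$, and all other diagonal entries zero. This span contains the Perron vector of the core, so $\rho(Q)\le\rho\le\rho(Q)+2$.

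\begin{lemma}\label{lem:limit}
Consider a sequence of layered graphs with $N_0/n\to1$. Suppose that $\|Q-tJ\|=O(1)$, where $t\to\infty$ and $J$ is a nonnegative symmetric tridiagonal matrix with $\rho(J)=1$. Here $h$ and $J$ may depend on $n$. Then
\[
\rho=t+O(1),\qquad TC=(I-\theta J)^{-1}_{00}+o(1).
\]
If $\cE$ is the clique on the roots, or the set of edges between levels $h-1$ and $h$, then $TC^\cE$ is given by the same formula with the corresponding entries of $J$ set to zero.
\end{lemma}
\textit{Proof.}
We have $\rho=\rho(Q)+O(1)=t+O(1)$. Deleting the edges of the attached path changes $A/\rho$ by at most $2/\rho$ in norm. The vector $\bone/\sqrt n$ is within $o(1)$ of the normalized indicator of level $0$, and $\|Q/\rho-J\|\to0$. All the resolvents involved have norm at most $1/(1-\theta)$, so these three replacements change $TC$ by $o(1)$. The same argument applies to $A_\cE$.
\qed

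\medskip
We obtain $J$ from an irreducible tridiagonal stochastic matrix $P$ by setting $J_{il}=\sqrt{P_{il}P_{li}}$. Let $\pi_0=1$ and $\pi_i=\pi_{i-1}P_{i-1,i}/P_{i,i-1}$. Then $J_{il}=\sqrt{\pi_i/\pi_l}\,P_{il}$, so $\rho(J)=1$ and
\begin{equation}\label{eq:similar}
(I-\theta J)^{-1}_{i0}=\sqrt{\pi_i}\,y_i,\qquad\text{where }\ \yvec=\evec_0+\theta P\yvec .
\end{equation}
Formula \eqref{eq:similar} remains valid if the same entries of $J$ and $P$ are set to zero. In all our examples $\yvec$ is given by the next result.

\begin{lemma}\label{lem:rec}
Let $l\ge1$ and $\kappa\in[0,\infty]$. Suppose that
\[
y_0=1+\theta y_1,\qquad y_i=\tfrac\theta2(y_{i-1}+y_{i+1})\quad(0<i<l),\qquad \theta y_{l-1}=(1+\tau\kappa)y_l,
\]
where the last condition means $y_l=0$ if $\kappa=\infty$. Then, for $0\le i\le l$,
\[
y_i=\frac{\xi^i+s\xi^{-i}}{\tau(1-s)},\qquad s=\frac{1-\kappa}{1+\kappa}\,\xi^{2l},
\]
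with $s=-\xi^{2l}$ if $\kappa=\infty$.
\end{lemma}
\textit{Proof.}
The recurrence gives $y_i=a\xi^i+a'\xi^{-i}$. Since $\theta\xi^{\pm1}=1\mp\tau$, the first condition reads $\tau(a-a')=1$ and the last reads $a'=sa$.
\qed

\medskip
When $h$ grows we will need the Katz scores of the roots with a small \emph{relative} error. Let $\cE$ be the clique on the roots. Let $J$ be a nonnegative symmetric tridiagonal matrix with zero diagonal and $\rho(J)\le1$, and suppose that $\alpha\sqrt{d_i}\ge(1-\delta)\theta J_{i-1,i}$ for all $i$, where $0\le\delta\le1/2$. Then every root $v$ satisfies
\begin{equation}\label{eq:root}
x_v^\cE\ \ge\ \sqrt{N_0/q}\;\big(I-(1-\delta)\theta J\big)^{-1}_{h0}\ \ge\ e^{-O(h\delta)}\sqrt{N_0/q}\;(I-\theta J)^{-1}_{h0},
\end{equation}
with an implied constant depending only on $\theta$. The first inequality counts only the walks from $v$ to the leaves inside its own tree. The second follows from Cramer's rule,
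\begin{equation}\label{eq:cramer}
(I-\theta J)^{-1}_{h0}=\frac{\theta^h\prod_{i=1}^hJ_{i-1,i}}{\det(I-\theta J)},
\end{equation}
because replacing $\theta$ by $(1-\delta)\theta$ changes each of the $h+1$ eigenvalues of $I-\theta J$ by a factor $1+O(\delta)$.

\section{The staircase of total network communicability}\label{sec:stairs}
We can now match the bounds of Section~\ref{sec:moments} with layered graphs of fixed depth.

\begin{theorem}\label{thm:stairs}
Fix $\theta\in(0,1)$ and an integer $j\ge3$, and let $k=k(n)\ge1$.
\begin{enumerate}
\item[(a)] If $k\ll n^{2/(j-1)}$, then $\limsup_{n\to\infty}\Lambda(n,k)\le\lambda_j$.
\item[(b)] There is a constant $C=C(j,\theta)$ such that $\liminf_{n\to\infty}\Lambda(n,k)\ge\lambda_j$ whenever $k\ge Cn^{2/j}$. If $j$ is even, this lower bound is achieved by trees.
\end{enumerate}
In particular, $\Lambda(n,k)\to\lambda_j$ if $n^{2/j}\ll k\ll n^{2/(j-1)}$.
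\end{theorem}
\textit{Proof.}
(a) Take pairs $(G,\cE)$ whose relative losses tend to the upper limit, and pass to a subsequence along which the three spectral measures converge weakly. By Proposition~\ref{prop:match}, their limits satisfy the hypotheses of Proposition~\ref{prop:moment}. The claim follows because $S$ is weakly continuous and positive.

(b) Let $h=\lfloor j/2\rfloor$, $P_{01}=1$, and $P_{i,i\pm1}=1/2$ for $0<i<h$. The last row of $P$, the number $q$ and the set $\cE$ depend on the parity of $j$.

If $j$ is even, let $P_{h,h-1}=1$ and $q=1$, and let $\cE$ consist of the $d_h$ edges at the root. If $j$ is odd, let
\[
P_{h,h-1}=p:=\frac1{1+\sqrt{1+\theta}},\qquad P_{hh}=1-p,\qquad q=\lfloor(1-p)t\rfloor,
\]
and let $\cE$ be the clique on the roots. In both cases put $d_i=\lfloor t^2J_{i-1,i}^2\rfloor$, where $t$ is the largest integer for which the core has at most $n$ nodes.

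As $t\to\infty$, both $N_0$ and the size of the core are asymptotic to the same constant multiple of $t^j$. Hence $N_0/n\to1$ and $|\cE|\le t^2\le Cn^{2/j}$. Moreover $\|Q-tJ\|=O(1)$. By Lemma~\ref{lem:limit} and \eqref{eq:similar}, the limits of $TC$ and $TC^\cE$ are values of $y_0$ in Lemma~\ref{lem:rec} with $l=h$. We only have to identify $\kappa$.

For even $j$, the last equation is $y_h=\theta y_{h-1}$ before the removal and $y_h=0$ after it. So $\kappa=0$ and $\kappa=\infty$, which give $s=\xi^j$ and $s=-\xi^j$.

For odd $j$, the last equation before the removal is $y_h=\theta py_{h-1}+\theta(1-p)y_h$. It gives $\tau\kappa=(1-\theta)(1-p)/p$, that is, $\kappa=\sqrt{1-\theta}$. After the removal it is $y_h=\theta py_{h-1}$, which gives $\tau\kappa=(1-p)/p$, that is, $\kappa=1/\sqrt{1-\theta}$. So $s=\sigma\xi^{j-1}$ and $s=-\sigma\xi^{j-1}$.

In both cases
\[
TC\to\frac{1+s_j}{\tau(1-s_j)},\qquad TC^\cE\to\frac{1-s_j}{\tau(1+s_j)},
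\]
and therefore $\Delta(G,\cE)\to\lambda_j$.
\qed

\medskip
The theorem can be read as the minimum cost of a prescribed loss.

\begin{corollary}
Let $k_\varepsilon(n)$ be the least $k$ with $\Lambda(n,k)\ge\varepsilon$, where $\varepsilon$ is fixed. If $j\ge3$ and $\lambda_{j+1}<\varepsilon<\lambda_j$, then $k_\varepsilon(n)=\Theta(n^{2/j})$. If $\lambda_3<\varepsilon\le\theta$, then $k_\varepsilon(n)=\Theta(n)$.
\end{corollary}
\textit{Proof.}
The upper bounds follow from Theorem~\ref{thm:stairs}(b) and from the cycle. Put $j=2$ in the second case. If $k_\varepsilon(n)/n^{2/j}\to0$ along a subsequence, then Theorem~\ref{thm:stairs}(a), applied with $j+1$, gives the contradiction $\varepsilon\le\lambda_{j+1}$.
\qed

\medskip
For $\theta=0.85$, losses of $10\%$, $30\%$, $40\%$ and $50\%$ thus become possible when the number of removed edges reaches the order $n^{1/3}$, $n^{1/2}$, $n^{2/3}$ and $n$, respectively.

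The graphs used for odd $j$ have $O(n)$ edges, but they contain a large clique. The corresponding jumps do not occur in planar networks.

\begin{theorem}\label{thm:planar}
Fix $\theta\in(0,1)$ and an integer $h\ge2$. If $n^{1/h}\ll k\ll n^{1/(h-1)}$, then the largest relative loss caused by at most $k$ edges in a connected planar graph on $n$ nodes tends to $\lambda_{2h}$. The same holds for trees.
\end{theorem}
\textit{Proof.}
The lower bound is Theorem~\ref{thm:stairs}(b). Proposition~\ref{prop:match} with $j=2h-1$ gives $m_r-m_r'\to0$ for $r\le2h-2$, and Lemma~\ref{lem:planar} gives the same for $r=2h-1$. We conclude as in Theorem~\ref{thm:stairs}(a), using Proposition~\ref{prop:moment} with $j=2h$.
\qed

\section{Bounds for few removed edges}\label{sec:few}
When $k=n^{o(1)}$, Theorem~\ref{thm:stairs} only says that $\Lambda(n,k)\to0$. We now find the rate. Throughout this section
\[
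L=\sqrt{\eta\ln n},\qquad K=\frac4{(1-\xi^2)^2}=\frac{\theta^2}{\tau^2\xi^2},
\]
$\cN$ is the set of endpoints of the edges in $\cE$, and $\xvec_\cN$ is obtained from $\xvec$ by setting the entries outside $\cN$ to zero. By \eqref{eq:update},
\begin{equation}\label{eq:reduce}
\frac{\alpha\,(\xvec^\cE)^TD\xvec^\cE}{\bone^T\xvec}\ \le\ \Delta(G,\cE)\ \le\ \alpha\|D\|\,\frac{\|\xvec_\cN\|^2}{\bone^T\xvec}.
\end{equation}

\subsection{Katz centrality of a small set of nodes}
The following is a decay estimate in the spirit of~\cite{DMS,PT}. A polynomial of Bernstein--Szeg\H{o} type~\cite{Szego} provides the exact constant that we need.

\begin{lemma}\label{lem:decay}
Let $\zvec$ be a unit vector supported on $\cN$, and let $\vvec$ be supported on nodes at distance at least $r\ge0$ from $\cN$. Then
\[
(\zvec^TR\vvec)^2\le K\xi^{2r}\,(1+\alpha\,\zvec^TA\zvec)\;\vvec^TR\vvec .
\]
\end{lemma}
\textit{Proof.}
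Let $\psi=1$ if $r=0$, and $\psi=2\xi^r(T_r-\xi^2T_{|r-2|})/(1-\xi^4)$ otherwise. Since $T_r(1/\theta)=(\xi^r+\xi^{-r})/2$, we have $\psi(1/\theta)=1$. For $y=\cos\phi$,
\[
\big(T_r(y)-\xi^2T_{|r-2|}(y)\big)^2\le|1-\xi^2e^{-2\mathrm i\phi}|^2=(1+\xi^2)^2(1-\theta^2y^2).
\]
Hence
\begin{equation}\label{eq:psi}
\frac{\psi(y)^2}{1-\theta y}\le K\xi^{2r}(1+\theta y)\qquad\text{on }[-1,1].
\end{equation}
This also holds for $r=0$, because $K\tau^2\ge1$. The function $(1-\psi(y))/(1-\theta y)$ is a polynomial of degree less than $r$ (zero if $r=0$), so the assumption on the supports gives $\zvec^TR\vvec=\zvec^T\psi(A/\rho)R\vvec$. Now apply the Cauchy--Schwarz inequality for the positive definite matrix $R$, followed by \eqref{eq:psi}.
\qed

\begin{proposition}\label{prop:scores}
Let $b\ge\max\{\rho/2,\,2/\xi\}$ and $0<\varepsilon\le1$. Then
\[
\frac{\|\xvec_\cN\|^2}{\bone^T\xvec}\le K\omega\,(1+c\sqrt\varepsilon)^2\exp\left(-\frac{\eta\ln(\varepsilon n/|\cN|)}{\ln b}\right),
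\]
where $\omega=1+\min\{1,|\cN|/\rho\}$ and $c=4/(\xi\sqrt{1-\theta})$.
\end{proposition}
\textit{Proof.}
We first bound the number of nodes at distance exactly $r\ge1$ from a node $v$. The matrix $2(\rho/2)^rT_r(A/\rho)$ is a monic polynomial of degree $r$ in $A$. Its $v$th column therefore has an entry at least one at each such node, and this column has norm at most $2b^r$. So, for every $r\ge0$, at most $4|\cN|b^{2r}$ nodes are at distance exactly $r$ from $\cN$. Let $\vvec_r$ be their indicator vector.

Let $h\ge0$ be the least integer with $|\cN|b^{2h}\ge\varepsilon n$, and write $\bone=\vvec+\sum_{r<h}\vvec_r$. Since $R\ge0$, $\|R\|\le1/(1-\theta)$ and $\bone^T\xvec\ge n$,
\[
\vvec^TR\vvec\le\bone^T\xvec,\qquad \vvec_r^TR\vvec_r\le\frac{4|\cN|b^{2r}}{(1-\theta)n}\,\bone^T\xvec .
\]
Take $\zvec=\xvec_\cN/\|\xvec_\cN\|$. Then $\|\xvec_\cN\|=\zvec^TR\bone$ and $1+\alpha\zvec^TA\zvec\le\omega$. Applying Lemma~\ref{lem:decay} to each piece of $\bone$ gives
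\[
\frac{\|\xvec_\cN\|}{\sqrt{K\omega\,\bone^T\xvec}}\le\xi^h+2\sqrt{\frac{|\cN|}{(1-\theta)n}}\;\sum_{r<h}(\xi b)^r\le\xi^h(1+c\sqrt\varepsilon).
\]
In the last step, for $h\ge1$, we used $\sum_{r<h}(\xi b)^r\le2(\xi b)^{h-1}$ and $|\cN|b^{2(h-1)}<\varepsilon n$. Finally, $2h\ge\ln(\varepsilon n/|\cN|)/\ln b$.
\qed

\medskip
Trees with constant branching show that this bound has the right order.

\begin{lemma}\label{lem:uniform}
Let $n$ be sufficiently large in terms of $\theta$, let $k\ge1$, and let $b\ge\max\{\sqrt k,e^{L/2}\}$. There is a layered graph on $n$ nodes with $q\ge2$, whose clique $\cE$ has at most $k$ edges, such that
\[
\alpha(q-1)\gtrsim\frac{\sqrt k}{b}\qquad\text{and}\qquad (x_v^\cE)^2\gtrsim\frac nq\,e^{-L^2/\ln b}\quad\text{for every root }v .
\]
\end{lemma}
\textit{Proof.}
Let $h=\lceil\ln n/(2\ln b)\rceil$, so that $1\le h\le L/\eta+1$. Take $d_1=\dots=d_h=d$ and $q=1+\lfloor\sqrt{\min\{k,d\}}\rfloor$, where $d$ is the largest integer for which the core has at most $n$ nodes. Then $\binom q2\le k$ and $d\le n^{1/h}\le b^2$. For any $d\ge2$ the core has at most $2qd^h\le4d^{h+1}$ nodes. Hence $\ln d\gtrsim L$, and $h/\sqrt d\to0$ uniformly in $k$ and $b$. Replacing $d$ by $d+1$ increases $q$ by at most one, so the maximality of $d$ gives $N_0=qd^h\gtrsim n$.

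The row sums of $Q$ are at most $2\sqrt d$, so $\alpha\ge\theta/(2\sqrt d+2)$. Thus $\alpha(q-1)\gtrsim\min\{1,\sqrt{k/d}\}\ge\sqrt k/b$. Moreover, \eqref{eq:root} applies with all $J_{i-1,i}=1/2$ and $\delta=1/\sqrt d$. For this $J$, the three-term recurrence for the determinant in \eqref{eq:cramer} gives
\[
(I-\theta J)^{-1}_{h0}=\frac{2\sinh\eta}{\theta\sinh((h+2)\eta)}\asymp\xi^h .
\]
The conclusion follows from $\xi^{2h}\ge\xi^2e^{-L^2/\ln b}$.
\qed

\subsection{Removing any number of edges}
\begin{theorem}\label{thm:all}
For all $n\ge2$ and $k\ge1$, with implied constants depending only on $\theta$,
\[
\Lambda(n,k)\asymp\begin{cases}
\sqrt k\,\exp\big(-2\sqrt{\eta\ln n}\big)&\text{if }\ln k\le2\sqrt{\eta\ln n},\\[3pt]
\exp\big(-2\eta\ln n/\ln k\big)&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\textit{Proof.}
The right-hand side is the maximum of
\[
\Phi(b)=\frac{\sqrt k}{b}\,e^{-L^2/\ln b}
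\]
over $b>1$ with $b\ge\sqrt k$, attained at $b_*=\max\{\sqrt k,e^L\}$. For bounded $n$, both sides lie between a positive constant and one. So let $n$ be large.

Given $(G,\cE)$ with $|\cE|\le k$, put $b=\max\{\rho/2,\,2\sqrt k/\xi\}$. By \eqref{eq:basic}, $\alpha\|D\|\le\min\{1,\sqrt{2k}/\rho\}$. Also $|\cN|\le2k\le b^2$. Using Proposition~\ref{prop:scores} with $\varepsilon=1$, we obtain
\begin{equation}\label{eq:two}
\alpha\|D\|\lesssim\frac{\sqrt k}{b},\qquad \frac{\|\xvec_\cN\|^2}{\bone^T\xvec}\lesssim e^{-L^2/\ln b}.
\end{equation}
By \eqref{eq:reduce}, $\Delta(G,\cE)\lesssim\Phi(b)\le\Phi(b_*)$.

Conversely, take the graph of Lemma~\ref{lem:uniform} with $b=b_*$. By \eqref{eq:basic} and \eqref{eq:reduce},
\[
\Delta(G,\cE)\ge\frac{(1-\theta)\,\alpha\,q(q-1)}{n}\,\min_{v\in\cN}(x_v^\cE)^2\gtrsim\Phi(b_*),
\]
which completes the proof.
\qed

\subsection{Removing one edge}
For one edge we also obtain the leading constant. It is attained asymptotically by the edge joining the roots of two trees, each of depth of order $\sqrt{\ln n}$.

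\begin{theorem}\label{thm:one}
For fixed $\theta\in(0,1)$ and $n\to\infty$,
\[
\Lambda(n,1)=\left(\frac{2\theta}{(1-\xi^2)^2}+o(1)\right)\exp\big(-2\sqrt{\eta\ln n}\big).
\]
\end{theorem}
\textit{Proof.}
The constant in the statement is $\theta K/2$. We begin with the upper bound. Here $\|D\|=1$ and $|\cN|=2$. Let $b=\max\{\rho/2,2/\xi\}$. If $\ln b\le L/3$, then \eqref{eq:reduce} and \eqref{eq:two} give $\Delta(G,\cE)\lesssim e^{-3L}$, which is negligible. Otherwise, for large $n$, we have $b=\rho/2>e^{L/3}$ and $\omega=1+o(1)$. Proposition~\ref{prop:scores} with $\varepsilon=2/\ln n$ then gives
\begin{align*}
\Delta(G,\cE)&\le\left(\frac{\theta K}2+o(1)\right)\exp\left(-\ln b-\frac{\eta\ln(n/\ln n)}{\ln b}\right)\\
&\le\left(\frac{\theta K}2+o(1)\right)\exp\left(-2\sqrt{\eta\ln(n/\ln n)}\right),
\end{align*}
uniformly in $G$. The last square root is $L-o(1)$.

For the lower bound let $h=\lceil L/(2\eta)\rceil$, and define $P$ by $P_{01}=P_{h,h-1}=1$ and
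\[
P_{i,i\pm1}=\frac12\quad(0<i<h-1),\qquad P_{h-1,h}=\frac1{1+\tau},\qquad P_{h-1,h-2}=\frac\tau{1+\tau}.
\]
In \eqref{eq:similar} we have $\pi_h=1/\tau$ and $y_h=\theta y_{h-1}$. Since $\theta^2/(1+\tau)=1-\tau$, the equation in row $h-1$ becomes $\theta y_{h-2}=(1+\tau)y_{h-1}$. Lemma~\ref{lem:rec} with $l=h-1$ and $\kappa=1$ gives $y_i=\xi^i/\tau$ for $i<h$. Therefore
\begin{equation}\label{eq:green}
(I-\theta J)^{-1}_{00}=\frac1\tau,\qquad \big((I-\theta J)^{-1}_{h0}\big)^2=\frac{\theta^2\xi^{2h-2}}{\tau^3}=\frac{K\xi^{2h}}{\tau}.
\end{equation}

Take the layered graph with $q=2$ and $d_i=\lfloor t^2J_{i-1,i}^2\rfloor$, where $t$ is the largest integer for which the core has at most $n$ nodes. Let $\cE$ consist of the edge $\{u,v\}$ between the roots. All but three of the numbers $J_{i-1,i}$ equal $1/2$, and those three depend only on $\theta$. So the core has size $\asymp(t/2)^{2h}$ for $t\ge h$, and hence
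\[
t=(2+o(1))\,n^{1/(2h)}=e^{L+O(1)}.
\]
In particular $h/t\to0$. Replacing $t$ by $t+1$ thus changes the size of the core by a factor $1+o(1)$, and it follows that $N_0/n\to1$. Also $\|Q-tJ\|=O(1)$.

By Lemma~\ref{lem:limit} and \eqref{eq:green}, $\alpha=\theta/(t+O(1))$ and $TC=1/\tau+o(1)$. By \eqref{eq:root} with $\delta=O(1/t)$,
\[
x_u^\cE x_v^\cE\ge(1-o(1))\,\frac n2\,\frac{K\xi^{2h}}\tau .
\]
Now \eqref{eq:reduce} yields
\[
\Delta(G,\cE)\ge\frac{2\alpha\,x_u^\cE x_v^\cE}{n\,TC}\ge\left(\frac{\theta K}2-o(1)\right)n^{-1/(2h)}\xi^{2h}.
\]
With $a=2\eta h=L+O(1)$, we have
\[
n^{-1/(2h)}\xi^{2h}=e^{-L^2/a-a}=e^{-2L-(a-L)^2/a}=(1-o(1))e^{-2L},
\]
and the result follows.
\qed

\medskip
The same estimates give the worst-case change in the Katz vector itself.

\begin{corollary}\label{cor:vector}
The maximum of $\|\xvec-\xvec^{\{e\}}\|/\|\xvec\|$, over all connected simple graphs on $n$ nodes and all their edges $e$, is $\asymp\exp(-\sqrt{2\eta\ln n})$.
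\end{corollary}
\textit{Proof.}
We may assume that $n$ is large. For $\cE=\{e\}$, the matrix $(I-\alpha A_\cE)^{-1}$ is entrywise at least $I$ and has norm at most $1/(1-\theta)$. So \eqref{eq:update} gives $\|\xvec-\xvec^{\{e\}}\|\asymp\alpha\|D\xvec\|=\alpha\|\xvec_\cN\|$. Moreover $\|\xvec\|^2\asymp\bone^T\xvec\asymp n$. By \eqref{eq:two}, the ratio is $\lesssim b^{-1}e^{-L^2/(2\ln b)}\le e^{-\sqrt2L}$. Lemma~\ref{lem:uniform} with $k=1$ and $b=e^{L/\sqrt2}$ gives the matching lower bound.
\qed

\begin{remark}
The correction tested by the stopping rule of \cite[Algorithm~2]{ABF} lies entrywise between zero and $\xvec-\xvec^{\{e\}}$. By Corollary~\ref{cor:vector}, for fixed $\theta$ and tolerance and all sufficiently large $n$, that algorithm stops at its first test on every connected graph and every edge. In this asymptotic sense, the decrease in the iteration count observed in~\cite{ABF} has no exceptional graphs when an edge is removed.
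\end{remark}

\section{Conclusions and future work}\label{sec:concl}
For fixed $\alpha\rho(A)$, we determined the order of the largest relative loss of Katz communicability that $k$ edges can cause, for all $n$ and $k$. We found its exact asymptotics for one edge, and its limit when $k$ lies strictly between two consecutive scales $n^{2/j}$. The scale $n^{2/j}$ is the one at which the removed edges can first carry a constant multiple of $n\rho^j$ walks of length $j$.

When $k$ is a constant multiple of $n^{2/j}$, with $j\ge3$, Theorem~\ref{thm:stairs} places the limit points of $\Lambda(n,k)$ in $[\lambda_{j+1},\lambda_j]$, and identifies the limit only if the multiple is large enough. The shape of this transition remains open. So does the case in which $\theta$ tends to one as $n$ grows. The counts in Section~\ref{sec:count} do not involve the resolvent, so they also provide a starting point for other walk-based measures.

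\end{document}
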